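\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}

\title{\sc Steering Investment with Coarse Grades:\\
Separate Appraisal of Two Viable Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A government prefers one of two projects because its spillover is larger by $\Delta$. It must appraise each project with its own independent experiment, after which an investor funds the project with the higher expected return. We ask how the projects should be graded and what the separation of appraisals costs. Returns are i.i.d.\ with a density on a bounded interval, both projects are always worth funding, ties go to the preferred project, and private inspection is too costly to use. If the density is log-concave, some optimal policy grades each project by finitely many intervals. If it is also monotone, it is optimal to use the \emph{same} scale for both projects, so that favoritism works only through ties. For every unimodal density, a common scale secures at least $3/4$ of the gain over full transparency that an unrestricted joint appraisal achieves. This constant is sharp for every log-concave density: the best attainable share tends to $3/4$ as $\Delta\to0$. For an arbitrary density, a common scale secures at least $20/27$.
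\end{abstract}

\section{Introduction}

Industrial policy often seeks to move capital from an incumbent industry to a new one with larger spillovers. \citet{RSZ} show how a government with no funds can pursue this goal through information. In their model a policy maker (PM) appraises two ex ante identical projects, and an investor funds at most one. Their distinctive assumption is that PM evaluates each project \emph{separately}, so that the report on one project cannot depend on the merits of the other. Each project either succeeds or fails. Unless success is very unlikely, the policy they derive is lopsided: one project is disclosed in full and the other is exaggerated.

When returns take many values, an appraisal is a grading scale, and new questions arise. Should a government that favors one project grade it differently from its rival? How coarse should the grades be? How much of its influence does the government lose by appraising the projects separately?

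We answer these questions for i.i.d.\ returns with a density on a bounded interval. We keep the payoffs, the independent experiments and the tie-breaking rule of \citet{RSZ}. Unlike them, we assume that both projects are \emph{viable}, meaning that even the lowest return covers the cost. PM therefore influences which project is funded, but not whether one is. We begin with prohibitively costly private inspection, and write $\Delta$ for the gap between the two spillovers.

We obtain four results. First, if the density is log-concave, then among all pairs of independent experiments, including random and non-monotone ones, there is an optimal pair that reports which of finitely many intervals contains each return.

Second, if the density is also monotone, it is optimal to use the same intervals for both projects. The government then treats the projects identically, and its favorite gains only by winning ties. For uniform returns we solve the problem in closed form. The grades have equal width, about $3\Delta/2$ when $\Delta$ is small, and disclosing either project in full would forfeit the entire gain.

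Third, we measure the cost of separation by the share of PM's gain over full transparency that survives it. For every unimodal density and every $\Delta$, a common scale with cutoffs $3\Delta/2$ apart retains at least $3/4$ of the gain from joint appraisal. For every log-concave density, the best share attainable by \emph{any} separate policy tends to $3/4$ as $\Delta\to0$. Without unimodality we prove a guarantee of $20/27$. The best constant over all densities thus lies in an interval of length $1/108$, and we do not determine it.

Fourth, the second and third results hold for every inspection cost of at least $\Delta/2$ if, as in \citet{RSZ}, PM must deter inspection.

\section{Related Literature}

The first related strand is persuasion \citep{KG} with payoffs that depend on a posterior mean \citep{GK,DM}. With a single experiment, the extreme points of the feasible set are \emph{bi-poolings}, which may split an interval of states into two non-monotone pools \citep{KMS,ABSY}. Holding one appraisal fixed, PM faces such a problem with a discontinuous payoff, so these results do not yield interval grades. We eliminate bi-pooling by perturbing both appraisals at once.

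The second strand compares independent and correlated signals. \citet{DX} obtain a constant-factor approximation from independent signals when options are i.i.d. For a sender with state-independent payoffs and $n$ independent options, \citet{MIC} prove a tight guarantee of $1-(1-1/n)^n$. They also find the optimal independent signals when the sender does not care which option is chosen. \citet{JWX} let the receiver act on a sum of independent coordinates, a framework that contains ours after a change of sign and scale. For sender payoffs in $[0,1]$, they show that the value of independent signals is at least a constant times the square of the joint value. All these guarantees concern the sender's \emph{total} payoff. In our problem full transparency already attains a fraction of the total that tends to one as $\Delta\to0$, so they do not bound the gain from persuasion. In particular, the value $3/4$ of the bound in \citet{MIC} at $n=2$ measures a different quantity from ours. We are not aware of an earlier characterization of optimal independent signals for a sender who is biased between two options with continuous returns.

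The third strand explains coarse information. Finite partitions arise without commitment in \citet{CS} and, for the choice between two projects, in \citet{LRY}. A bound on the number of grades is imposed in \citet{LSZ}, and monotonicity is imposed in \citet{OR}. Closest in spirit are \citet{BP} and \citet{BHM}, where a seller who also designs a mechanism chooses coarse partitions. The idea that local pooling yields a first-order gain at a second-order cost comes from that work. The objective in \citet{BHM} is bilinear in two quantile functions, so monotone partitions follow from an extreme point argument. Ours is not, and there are no transfers.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:bench} computes two benchmarks, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{The Model}\label{sec:model}

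Projects $A$ and $B$ have i.i.d.\ returns $\theta_A,\theta_B$ with density $h$ and distribution function $H$. Let $[\tl,\tu]$ be the smallest closed interval containing the support, and let $R=\tu-\tl<\infty$. The investor can fund one project, at cost $c\le\tl$. If she funds project $i$, she earns $\theta_i-c$ and PM earns $\theta_i-c+\mu_i$, where $\mu_A>\mu_B>c$. Put $\Delta=\mu_A-\mu_B$.

A \emph{separate policy} consists of one experiment on each return, run with independent randomness. A \emph{joint policy} is an arbitrary experiment on $(\theta_A,\theta_B)$. PM commits to a policy and its results are public. The investor can then learn any project's return at effort cost $e$ per project. Until Section~\ref{sec:cs} we assume $e\ge R$, so she never does.

Let $X$ and $Y$ be the posterior means of $\theta_A$ and $\theta_B$. The investor funds $A$ if $X\ge Y$ and $B$ otherwise. Up to a constant, PM's expected payoff is
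\begin{equation}\label{eq:W}
W=\E\big[(X-Y+\Delta)\,\one\{X\ge Y\}\big].
\end{equation}
Under a separate policy $X$ and $Y$ are independent, and their distributions $F$ and $G$ can be any mean-preserving contractions of $H$ \citep{GK}.

\begin{definition}[Gain from persuasion]
The \emph{gain} $\Gamma$ of a policy is its value of $W$ minus the value of $W$ under full transparency. The suprema of the gain over separate and over joint policies are $S(\Delta)$ and $J(\Delta)$. A separate policy is \emph{optimal} if its gain is $S(\Delta)$.
\end{definition}

A \emph{scale} is a partition of $[\tl,\tu]$ into intervals, called \emph{grades}; single points are allowed. The corresponding experiment reports the grade that contains the return. A \emph{common scale} is a separate policy that applies one scale to both projects.

\section{Benchmark Analysis: Joint Appraisal and Common Scales}\label{sec:bench}

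Write $D=|\theta_A-\theta_B|$. Under full transparency the better project is funded. When $\theta_B>\theta_A$, switching the funds to $A$ is worth $\Delta-D$ to PM. A joint policy can arrange exactly the profitable switches. It discloses both returns if $D>\Delta$, and otherwise discloses the two numbers without saying which project has which. In the latter case $X=Y$, and $A$ is funded. A common scale instead produces a switch whenever $B$ is better but receives the same grade as $A$. These observations prove the following lemma.

\begin{lemma}[Benchmark gains]\label{lem:bench}
Joint appraisal attains PM's first best, and
\[
J(\Delta)=\tfrac12\,\E(\Delta-D)^+ .
\]
The gain of a common scale is $\frac12\,\E\big[(\Delta-D)\,\one\{\text{the two grades coincide}\}\big]$.
\end{lemma}

In the $(\theta_A,\theta_B)$ plane, joint appraisal adds a band of height $\Delta$ above the diagonal to the region where $A$ is funded. A common scale adds a row of triangles. Small triangles miss most of the band, and large ones stick out of it. Where the density equals one, grades of width $L$ gain
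\begin{equation}\label{eq:flat}
\frac{\Delta L}{2}-\frac{L^2}{6}=\frac38\Delta^2-\frac16\Big(L-\frac{3\Delta}{2}\Big)^2
\end{equation}
per unit of length, whereas the band gains $\Delta^2/2$. This suggests the width $3\Delta/2$ and the share $3/4$. The main difficulty is to control all the other separate policies.

\section{Optimal Information Design with Separate Appraisal}\label{sec:main}

\subsection{Equilibrium Characterization}

PM might prefer non-monotone pools. Mixing some high returns of $A$ into a low grade, for example, can lift that grade into a tie with a grade of $B$. Log-concavity makes such devices unnecessary.

\begin{proposition}[Optimality of interval grades]\label{prop:interval}
If $h$ is log-concave, there is an optimal policy that uses a scale for each project, with at most $3R/\Delta+3$ grades in each.
\end{proposition}

The proof shows that a non-monotone pool can be useful only between two adjacent ties whose posterior means are less than $\Delta$ apart. Between these ties PM suffers a loss when $A$ has the lower grade and $B$ the higher one. We then find a direction, feasible both ways, along which that loss is strictly concave or strictly log-concave. It therefore cannot be at a minimum.

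The two scales in Proposition~\ref{prop:interval} could differ. For monotone densities, such as uniform and truncated exponential ones, they need not.

\begin{proposition}[Optimality of equal treatment]\label{prop:common}
If $h$ is log-concave and monotone on $[\tl,\tu]$, a common scale with finitely many grades is optimal. Each of its grades has width at most $2\Delta$.
\end{proposition}

To see why, suppose PM makes a cutoff more lenient for $A$ than for $B$. This lowers the mean of $A$'s grade on each side of the cutoff. To keep winning in those grades, $A$ must face harsher cutoffs just below and just above. With a monotone density, one of these two concessions already outweighs the original favor.

\begin{corollary}[Uniform returns]\label{cor:uniform}
Let $h$ be uniform with $R=1$, and let $N$ be a positive integer that minimizes $|1/N-3\Delta/2|$. The common scale with $N$ equal grades is optimal. It funds $A$ with probability $\frac12+\frac1{2N}$, and
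\[
S(\Delta)=\frac{\Delta}{2N}-\frac1{6N^2}.
\]
\end{corollary}

Grading either project in full detail destroys the ties on which this policy relies. The lopsided policies of \citet{RSZ} can therefore be useless here.

\begin{corollary}[One-sided transparency]\label{cor:onesided}
If $h$ is continuously differentiable on $[\tl,\tu]$ and $\Delta|h'|\le h$ there, then every separate policy that fully discloses one project has gain at most zero.
\end{corollary}

\subsection{The Cost of Separate Appraisal}

Consider a common scale whose cutoffs are $L$ apart, with a uniformly random offset.\footnote{Averaging over shifts of a grid is a standard device in approximation algorithms; see \citet{HM}.} Two returns at distance $D$ share a grade with probability $(1-D/L)^+$. By Lemma~\ref{lem:bench}, some offset gains at least
\begin{equation}\label{eq:grid}
\tfrac12\,\E\big[(\Delta-D)(1-D/L)^+\big].
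\end{equation}
Comparing this expression with $J(\Delta)$ gives a guarantee for every $\Delta>0$.

\begin{proposition}[Guaranteed share]\label{prop:guarantee}
\leavevmode
\begin{enumerate}
\item[(i)] If $h$ is unimodal, some common scale with cutoffs $3\Delta/2$ apart gains at least $\frac34J(\Delta)$.
\item[(ii)] For every density $h$, some common scale with cutoffs $4\Delta/3$ apart gains at least $\frac{20}{27}J(\Delta)$.
\end{enumerate}
\end{proposition}

The widths do not depend on the prior. Proposition~\ref{prop:interval} lets us show that no separate policy, however elaborate, improves the constant in part (i).

\begin{proposition}[The three-quarters rule]\label{prop:sharp}
If $h$ is log-concave, then as $\Delta\to0$,
\[
S(\Delta)\sim\frac38\,\Delta^2\!\int h^2
\qquad\text{and}\qquad
J(\Delta)\sim\frac12\,\Delta^2\!\int h^2 .
\]
Consequently, $\inf_{\Delta>0}S(\Delta)/J(\Delta)=3/4$ for every log-concave $h$.
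\end{proposition}

Viability matters for these guarantees. Take the environment of \citet{RSZ}, with returns in $\{0,1\}$ and success probability $p$. Set $c=p(2-p)$, make inspection prohibitive, and let $\mu_B\to\infty$ with $\Delta$ fixed, so that only the probability of funding matters. That probability is $c$ under full transparency. It is one under the joint policy that names a best project, breaking ties by a fair coin. By Markov's inequality it is at most $1-(1-p/c)^2$ under a separate policy. The limiting share is thus at most $1-(2-p)^{-2}$, which vanishes as $p\to1$.

\subsection{Comparative Statics}\label{sec:cs}

We first vary the spillover gap. In Corollary~\ref{cor:uniform}, a larger $\Delta$ weakly reduces the number of grades of \emph{both} projects, and disclosing nothing is optimal once $\Delta\ge1/2$. For a general prior, let $u=\Pr(A\text{ is funded})-\frac12$ be the capital that PM diverts, and let $\ell$ be the investor's expected loss relative to full transparency. Then $\Gamma=\Delta u-\ell$.

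\begin{corollary}[Comparative statics with $\Delta$]\label{cor:delta}
Let $h$ be log-concave. As $\Delta\to0$, every choice of optimal separate policies satisfies $u\sim\frac34\Delta\int h^2$ and $\ell\sim\frac38\Delta^2\int h^2$. Each is asymptotically $3/4$ of its value under the optimal joint policy.
\end{corollary}

For a small gap, a rule that requires separate appraisal therefore cuts both the diversion of capital and the investor's loss by one quarter.

We next lower the inspection cost. The equilibrium notion of \citet{RSZ} requires that the investor find it optimal not to inspect after any report. Narrow grades leave her little to learn.

\begin{proposition}[Comparative statics with $e$]\label{prop:e}
Let $e\ge\Delta/2$, and restrict both separate and joint policies to those after which not inspecting is optimal. Then the formula for $J$ in Lemma~\ref{lem:bench}, Corollary~\ref{cor:uniform}, and Propositions~\ref{prop:common}, \ref{prop:guarantee} and~\ref{prop:sharp} remain valid.
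\end{proposition}

\section{Conclusion}\label{sec:concl}

A government can steer capital between two viable projects while grading both by the same rule. For monotone log-concave densities it can do no better with any separate appraisals. For all log-concave densities, the worst-case cost of separation is exactly one quarter of its gain from persuasion. Identical standards are thus compatible with deliberate favoritism, which shows up in the coarseness of the grades.

Several questions remain open. We have not determined when a common scale is exactly optimal for a non-monotone density, or whether $20/27$ can be raised to $3/4$ for all densities. We have also not characterized optimal policies when some returns fail to cover the cost or when there are more than two projects.

\appendix
\section*{Appendix}
\section{Proofs}

When $h$ is log-concave, it is positive on $(\tl,\tu)$ and we take it to be continuous on $[\tl,\tu]$. Let $Q=H^{-1}$ and $Z(v)=\int_0^vQ$. Then $Z$ is strictly convex and $Z''=1/(h\circ Q)$. The function $h\circ Q$ is concave, because its derivative $(\log h)'\circ Q$ is nonincreasing \citep[see][]{Bob}.

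We use the standard quantile form of the contraction order \citep[see][]{KMS}. A distribution with atoms $x_1<\dots<x_n$ and masses $a_1,\dots,a_n$ is a mean-preserving contraction of $H$ if and only if the \emph{slacks}
\[
\sum_{i\le k}a_ix_i-Z\Big(\sum_{i\le k}a_i\Big),\qquad k=0,\dots,n,
\]
are nonnegative and the last is zero. If all slacks vanish, the distribution is induced by a scale. If the slack between two consecutive atoms is positive, then any small change in their positions and masses is feasible, provided it preserves their total mass and their mean.

The map $(\theta_A,\theta_B)\mapsto(-\theta_B,-\theta_A)$ preserves \eqref{eq:W} and log-concavity. It exchanges the roles of the projects and turns an increasing density into a decreasing one. We call it the \emph{reflection}.

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
For $m\ge2$, let $\mathcal P_m$ be the set of feasible pairs $(F,G)$ supported on at most $m$ atoms, counting the atoms of $F$ and $G$ separately. This set is weakly compact. The integrand in \eqref{eq:W} is bounded and upper semicontinuous, so $W$ attains its maximum on $\mathcal P_m$. The maximizers with the fewest atoms form a compact set. Among them select one that maximizes $\operatorname{Var}X+\operatorname{Var}Y$.

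\smallskip\noindent\emph{Step 1: the atoms alternate.}
List all atoms in increasing order, placing the atom of $G$ first in a tie. If two neighbors in the list belonged to the same project, pooling them would change no funding decision. It would preserve $W$ and save an atom. Hence the projects alternate in the list.

\smallskip\noindent\emph{Step 2: positive slack requires two nearby ties.}
Suppose $F$ has positive slack between consecutive atoms $x<x'$, with masses $a,a'$. By Step~1, $G$ has exactly one atom $y'$ in $(x,x']$; let its mass be $b'$. We have $W=\int w\,dF$, where $w(\xi)=\int_{y\le\xi}(\xi-y+\Delta)\,dG(y)$.

If $x$ were not an atom of $G$, then $w$ would be affine near $x$ with slope $G(x)$. Just to the right of $x'$ it has slope $G(x')>G(x)$. Lowering $x$ and raising $x'$, with the masses and the mean fixed, would increase $W$. So $x$ is an atom of $G$.

Now vary $a'$ while holding $x$, $a+a'$ and $a'(x'-x)$ fixed. From $x$ up to a point beyond $x'$, the function $w(\xi)$ is an affine function plus $b'(\xi-y'+\Delta)\one\{\xi\ge y'\}$. Thus, as long as $x'\ge y'$ and the change is small,
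\[
W=\text{constant}+a'b'\big(\Delta-(y'-x)\big).
\]
A decrease in $a'$ raises $x'$ and strictly raises $\operatorname{Var}X$. Our selection therefore forces $y'-x<\Delta$. But then a small increase in $a'$ would raise $W$ if $x'>y'$. So $x'=y'$.

\smallskip\noindent\emph{Step 3: there is no positive slack.}
In the situation of Step~2, $F$ and $G$ share consecutive atoms $z<z'$ with $g=z'-z<\Delta$. Their masses are $a,a'$ under $F$ and $b,b'$ under $G$. Let $\bar a=a+a'$ and $\bar b=b+b'$, and let $\bar x,\bar y\in(z,z')$ be the means of the two atoms under $F$ and $G$. Consider small changes that keep both atoms shared and fix $\bar a,\bar b,\bar x,\bar y$. Interactions with all other atoms contribute a constant to $W$. The two shared atoms contribute $\bar a\bar b(\bar x-\bar y+\Delta)-\Lambda$, where
\begin{equation}\label{eq:Lambda}
\Lambda=ab'(\Delta-g)=\bar a\cdot b'(z'-\bar x)\cdot\Big(\frac{\Delta}{g}-1\Big),
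\end{equation}
since $a=\bar a(z'-\bar x)/g$. We show that $\Lambda$ can be lowered.

Suppose first that $G$ also has positive slack between $z$ and $z'$. Move $z$, hold $z'$ fixed, and adjust the masses. Then $b'=\bar b(1-q/g)$, where $q=z'-\bar y>0$ is constant. So $\Lambda$ is a positive multiple of $(1-q/g)(\Delta/g-1)$. This is strictly concave in $1/g$ and has no local minimum.

Suppose instead that this slack of $G$ is zero. Let the two atoms of $G$ occupy the quantile intervals $(v_0,v)$ and $(v,v_1)$, and let $\sigma_0,\sigma_1\ge0$ be the slacks of $G$ at $v_0,v_1$. Vary $v$, setting
\[
z=\frac{Z(v)-Z(v_0)-\sigma_0}{v-v_0},\qquad
z'=\frac{Z(v_1)+\sigma_1-Z(v)}{v_1-v}.
\]
This preserves all slacks of $G$, as well as $\bar b$ and $\bar y$. Let the two atoms of $F$ follow $z$ and $z'$, with masses that preserve $\bar a$ and $\bar x$. This is feasible because $F$ has positive slack. The middle factor in \eqref{eq:Lambda} is
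\[
b'(z'-\bar x)=Z(v_1)+\sigma_1-Z(v)-(v_1-v)\bar x,
\]
which is positive and strictly concave in $v$. By the Hermite--Genocchi formula for a second divided difference,
\[
g=\frac{\sigma_0}{v-v_0}+\frac{\sigma_1}{v_1-v}
+\iint_{\substack{\lambda_0,\lambda_1>0\\ \lambda_0+\lambda_1<1}}
\frac{(v_1-v_0)\,d\lambda_0\,d\lambda_1}
{(h\circ Q)\big(\lambda_0v_0+\lambda_1v_1+(1-\lambda_0-\lambda_1)v\big)} .
\]
Thus $g(v)=\int f_j(v)^{-1}\,d\nu(j)$ for a finite measure $\nu$ and positive concave functions $f_j$. The Cauchy--Schwarz inequality gives
\[
\frac1{g(v)}=\min\Big\{\int\rho(j)^2f_j(v)\,d\nu(j):\ \int\rho\,d\nu=1\Big\},
\]
so $1/g$ is concave. The last factor in \eqref{eq:Lambda} is therefore concave, and it is positive near the original $v$. Hence $\log\Lambda$ is strictly concave there and has no local minimum.

Both cases contradict optimality, so $F$ has no positive slack. By the reflection, neither does $G$. Both are induced by scales.

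\smallskip\noindent\emph{Step 4: the number of grades.}
By Step~1 we can label the atoms of $F$ by $x_k$ and those of $G$ by $y_k$, so that
\[
x_0<y_1\le x_1<y_2\le x_2<\dots<y_n\le x_n<y_{n+1},
\]
where $x_0$ and $y_{n+1}$ may be absent. Equality of the overall means gives $n\ge1$. For $1\le k\le n$, let grade $k$ occupy the quantiles $(\alpha_{k-1},\alpha_k)$ for $A$ and $(\beta_{k-1},\beta_k)$ for $B$. Then $\beta_0=0$ and $\alpha_n=1$.

Call $k\in\{0,\dots,n\}$ \emph{regular} if $\alpha_k\ge\beta_k$. The indices $0$ and $n$ are regular. If $k-1$ and $k$ were both irregular, we would have $x_k<y_k$. So no two consecutive indices are irregular.

Let $i$ and $j\ge i+2$ be regular, and pool grades $i+1,\dots,j$ in each project. The pooled mean of $A$ is at least that of $B$, by regularity. The only decisions that change are switches to $A$ at pairs $(x_k,y_l)$ with $i<k<l\le j$. Each switch is worth at least $\Delta-(y_j-x_{i+1})$. Since pooling saves atoms, we must have $y_j-x_{i+1}>\Delta$.

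From any regular $i\le n-3$ we can reach a regular $j\in\{i+2,i+3\}$. Starting at $0$, we obtain $\lfloor n/3\rfloor$ disjoint intervals $[x_{i+1},y_j]$, each longer than $\Delta$. Hence $n\le3R/\Delta+2$, and each scale has at most $n+1\le 3R/\Delta+3$ grades. This bound does not depend on $m$. So for large $m$ the selected pair maximizes $W$ over all finitely supported pairs.

\smallskip\noindent\emph{Step 5: arbitrary policies.}
Take any separate policy. Choose finite partitions of $[\tl,\tu]$ into intervals, with mesh tending to zero, such that each atom of $F$ is eventually a cell by itself. Report only the cells that contain $X$ and $Y$, and let $X_j,Y_j$ be the resulting posterior means. They converge to $X,Y$. If $X\ne Y$, their order is eventually that of $X$ and $Y$. If $X=Y$, independence implies that the common value is almost surely an atom of $F$, so eventually $X_j=Y_j$. By bounded convergence, these finitely supported pairs approach the original value of $W$.
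\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
By the reflection we may assume that $h$ is nonincreasing, so $Q$ is convex. Take the optimal policy above, with the notation of Step~4. Let $s$ and $t$ denote the quantiles of $\theta_A$ and $\theta_B$, and put $\gamma(s,t)=\Delta+Q(s)-Q(t)$. Project $A$ is funded on
\[
\mathcal R=\bigcup_{k=1}^n(\alpha_{k-1},\alpha_k)\times(0,\beta_k).
\]
With $\mathcal N=\{t<s\}\setminus\mathcal R$, the gain is
\[
\Gamma=\iint_{\mathcal R\cap\{t>s\}}\gamma-\iint_{\mathcal N}\gamma,
\]
and $\gamma>0$ on $\mathcal N$. For an interval $C$, let $\tau(C)$ be the integral of $\gamma$ over $\{(s,t)\in C^2:s<t\}$. This is the gain from making $C$ a common grade.

For regular $k\ge1$, let $C_k=(\alpha_{k-1},\beta_k)$, which may be empty. Grade $k$ contributes exactly $\tau(C_k)$ to the first integral in $\Gamma$.

For irregular $k$, let $r_k=\beta_k-\alpha_k>0$ and define
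\[
I^-=(\alpha_{k-1}-r_k,\alpha_{k-1}),\qquad I=(\alpha_{k-1},\alpha_k),\qquad I^+=(\alpha_k,\beta_k).
\]
We claim that $\alpha_{k-1}-r_k\ge\beta_{k-1}$. Since $k-1$ is regular, $l=\alpha_{k-1}-\beta_{k-1}\ge0$. Suppose $l<r_k$. By convexity, the average of $Q$ over $(\alpha_{k-1}-l,\alpha_k+l)$ is at least its average $x_k$ over $I$. Extending the right endpoint to $\beta_k$ gives $y_k>x_k$, a contradiction. This proves the claim.

Put $C_k=(\alpha_{k-1}-r_k,\alpha_k)$. Grade $k$ contributes $\tau(I)+\iint_{I\times I^+}\gamma$ to the first integral in $\Gamma$, whereas
\[
\tau(C_k)=\tau(I)+\iint_{I^-\times I}\gamma+\tau(I^-).
\]
Writing $\bar Q$ for averages of $Q$, convexity gives
\[
\iint_{I^-\times I}\gamma-\iint_{I\times I^+}\gamma
=r_k|I|\big(\bar Q_{I^-}+\bar Q_{I^+}-2\bar Q_I\big)\ge0 .
\]
By the claim, the half of $I^-\times I^-$ below the diagonal lies in $\mathcal N$. The integral of $\gamma$ over that half, plus $\tau(I^-)$, equals $\iint_{I^-\times I^-}\gamma=\Delta r_k^2$.

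Every $C_k$ lies between $\min(\alpha_{k-1},\beta_{k-1})$ and $\min(\alpha_k,\beta_k)$, so these intervals are disjoint. The common scale that pools each $C_k$ and reveals all other returns therefore has gain
\[
\Gamma'=\sum_k\tau(C_k)\ \ge\ \Gamma+\Delta\sum_{k\text{ irregular}}r_k^2 .
\]
By optimality no index is irregular. Then $\Gamma'=\Gamma+\iint_{\mathcal N}\gamma$, so $\mathcal N$ is null. If $\alpha_k>\beta_k$, the half of $(\beta_k,\alpha_k)^2$ below the diagonal would lie in $\mathcal N$. Hence $\alpha_k=\beta_k$ for all $k$, and the policy is a common scale.

Finally, split a common grade into two intervals with masses $a,a'$ and means $z<z'$. By Lemma~\ref{lem:bench}, the gain changes by $aa'(z'-z-\Delta)$. If an endpoint of a grade were more than $\Delta$ from its mean, splitting off a thin slice there would be profitable. So every width is at most $2\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
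A common grade of width $L$ gains $\tau(L)=\Delta L^2/2-L^3/6$, wherever it lies. Moreover,
\[
\tau(L)+\tau(L')=\tau(L+L')+LL'\Big(\frac{L+L'}2-\Delta\Big).
\]
By Proposition~\ref{prop:common} we can take an optimal common scale with the fewest grades. Any two of its widths satisfy $L+L'>2\Delta$, since otherwise we could reorder the grades and merge these two. Given their sum, the display is then uniquely maximized at $L=L'$. So all widths equal some $1/N$, and the gain is \eqref{eq:flat} with $L=1/N$. The two grades coincide with probability $1/N$, which gives the funding probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onesided}]
If $B$ is fully disclosed, then $W=\E\,w(X)$ with $w(x)=\int_{\tl}^xH+\Delta H(x)$. Since $w''=h+\Delta h'\ge0$, Jensen's inequality gives $\E\,w(X)\le\E\,w(\theta_A)$, the value under full transparency. The reflection covers full disclosure of $A$.
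\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guarantee}]
Rescale so that $\Delta=1$. For $L\in\{3/2,\,4/3\}$ put $\kappa=L-L^2/3$, which equals $3/4$ and $20/27$ respectively. Define
\[
\phi(t)=(1-t)(1-t/L)^+-\kappa(1-t)^+,\qquad t\ge0 .
\]
By \eqref{eq:grid} and Lemma~\ref{lem:bench}, it suffices to show that $\E\,\phi(D)\ge0$.

The function $\phi$ vanishes beyond $L$ and has integral zero. It is nonnegative up to $t_0=L(1-\kappa)$ and nonpositive afterward. Hence
\begin{equation}\label{eq:cross}
\int_0^L\phi f=\int_0^L\phi\cdot\big(f-f(t_0)\big)\ge0
\quad\text{for every integrable nonincreasing $f$ on $(0,L]$.}
\end{equation}

(i) The density of $D$ is $f(t)=2\int h(s)h(s+t)\,ds$. It is nonincreasing when $h$ is unimodal \citep{HL}. Indeed, the level sets $I_a=\{h>a\}$ are nested intervals, so each overlap $|I_a\cap(I_b-t)|$ is nonincreasing in $t\ge0$, and $f(t)=2\iint|I_a\cap(I_b-t)|\,da\,db$. Apply \eqref{eq:cross} with $L=3/2$.

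(ii) Take $L=4/3$ and let $\hat\phi(\omega)=2\int_0^L\phi(t)\cos(\omega t)\,dt$. Integrating by parts twice and writing $\omega=3x$, we obtain
\begin{align}
\omega^2\hat\phi(\omega)
&=\frac72+\frac12\cos4x-\frac{\sin4x}{x}-\frac{40}{27}(1-\cos3x)\notag\\
&=\frac1{27}+\frac{40}{27}(1+\cos3x)+\Big[\cos^22x-\frac{\sin4x}{x}\Big].\label{eq:fourier}
\end{align}
In particular $\hat\phi$ is integrable, and Fourier inversion gives
\[
\E\,\phi(D)=\frac1{2\pi}\int_{\mathbb R}\hat\phi(\omega)\,\big|\E\exp(i\omega\theta_A)\big|^2\,d\omega .
\]
It remains to check that $\hat\phi(3x)\ge0$ for $x\ge0$. This is clear from \eqref{eq:fourier} when $x>0$ and $\sin4x\le0$. The following cases cover all other $x$.
\begin{itemize}
\item If $x\le\pi/4$, then $\cos(\omega t)$ is nonincreasing on $[0,L]$, and \eqref{eq:cross} applies.
\item If $x\in[\pi/2,3\pi/4]$ or $x\in[7\pi/6,5\pi/4]$, then $\cos3x\ge0$. The second term of \eqref{eq:fourier} exceeds $1$, and the bracket is at least $-1/x>-1$.
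\item If $x\in[\pi,7\pi/6]$ or $x\in[3\pi/2,5\pi/3]$, the bracket equals $(x-2\tan2x)\cos^2(2x)/x$. On each interval $x-2\tan2x$ is concave. It is positive at both endpoints, because $2\sqrt3<7\pi/6$. So the bracket is positive.
\item If $x\ge5\pi/3$, the bracket equals $(\cos2x-x^{-1}\sin2x)^2-x^{-2}\sin^22x$. This is at least $-x^{-2}$, which exceeds $-1/27$ because $25\pi^2/9>27$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The density of $D$ tends to $2\int h^2$ at zero, so Lemma~\ref{lem:bench} gives the formula for $J$. Log-concave densities are unimodal, so $S\ge\frac34J$ by Proposition~\ref{prop:guarantee}. It remains to prove that $\limsup_{\Delta\to0}S(\Delta)/\Delta^2\le\frac38\int h^2$.

Take the optimal policy from the proof of Proposition~\ref{prop:interval}. Let $A_k$ and $B_k$ be its grades, now viewed as closed intervals of returns, with means $x_k\ge y_k$. Put $T(s)=\max B_k$ for $s\in A_k$ with $k\ge1$, and $T(s)=\tl$ on $A_0$. Almost surely, $A$ is funded exactly when $\theta_B\le T(\theta_A)$. Thus
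\[
S(\Delta)=\int h(s)\int_s^{T(s)}(\Delta+s-t)h(t)\,dt\,ds .
\]
The inner integral is nonpositive if $T(s)\le s$. Otherwise, discarding $t>s+2\Delta$ can only increase it. On the remaining range, replacing $h(t)$ by $h(s)$ causes an error of $o(\Delta^2)$, uniformly in $s$, because $h$ is uniformly continuous. With $\psi(d)=(\Delta d-d^2/2)^+$, we obtain
\begin{equation}\label{eq:upper}
S(\Delta)\le\int h(s)^2\,\psi\big(T(s)-s\big)\,ds+o(\Delta^2).
\end{equation}

Fix a compact interval $I\subset(\tl,\tu)$ and $\varepsilon>0$, and let $I'$ be the $6\Delta$-neighborhood of $I$. Since $h$ is continuous and positive near $I$, the following holds for all small $\Delta$. On any subinterval of $I'$ of length at most $4\Delta$, the distance from the conditional mean to either endpoint is at most $(1+\varepsilon)/2$ times the length.

Call $k\ge1$ \emph{active} if $\psi(T(s)-s)>0$ for some $s\in A_k\cap I$. In that case both $A_k$ and $B_k$ meet the $2\Delta$-neighborhood of $I$, and $p_k=\max B_k-\min A_k>0$. By \eqref{eq:flat} and the fact that $\psi$ vanishes outside $[0,2\Delta]$,
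\[
\int_{A_k}\psi\big(T(s)-s\big)\,ds\le\int_0^{p_k}\psi\le\frac38\Delta^2\min(p_k,2\Delta).
\]
We claim that for active $k$,
\begin{equation}\label{eq:peak}
\min(p_k,2\Delta)\le\frac{1+\varepsilon}2\big(|A_k\cap I'|+|B_k\cap I'|\big).
\end{equation}
If either grade has length at least $4\Delta$, then so does its intersection with $I'$, and \eqref{eq:peak} holds. Otherwise both grades lie in $I'$, and $y_k\le x_k$ gives
\[
p_k\le(\max B_k-y_k)+(x_k-\min A_k)\le\frac{1+\varepsilon}{2}\big(|B_k|+|A_k|\big).
\]

Summing over active $k$ bounds $\int_I\psi(T(s)-s)\,ds$ by $\frac38\Delta^2(1+\varepsilon)|I'|$. Hence
\[
\limsup_{\Delta\to0}\ \Delta^{-2}\int_I\psi\big(T(s)-s\big)\,ds\le\frac38|I| .
\]
Now divide $[\tl,\tu]$ into finitely many equal intervals and bound $h^2$ in \eqref{eq:upper} by its maximum on each. Use the last display on the interior intervals, and $\psi\le\Delta^2/2$ on the two end intervals. Letting the mesh tend to zero completes the proof.
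\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
A policy's $u$ and $\ell$ do not depend on $\Delta$. If the policy is optimal at $\Delta$, then $S(\Delta')\ge S(\Delta)+(\Delta'-\Delta)u$ for all $\Delta'>0$. Take $\Delta'=(1\pm\varepsilon)\Delta$, apply Proposition~\ref{prop:sharp}, and let $\varepsilon\to0$. This gives $u\sim\frac34\Delta\int h^2$, and then $\ell=\Delta u-S(\Delta)\sim\frac38\Delta^2\int h^2$. Under the optimal joint policy, $u=\frac12\Pr(D\le\Delta)\sim\Delta\int h^2$ and $\ell=\Delta u-J(\Delta)\sim\frac12\Delta^2\int h^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:e}]
Any plan that starts with an inspection costs at least $e$, and its benefit is at most that of learning both returns. Under a common scale this benefit is zero if the grades differ. If both returns lie in a grade $C$ with conditional distribution function $H_C$, the benefit is
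\[
\tfrac12\,\E[D\mid \theta_A,\theta_B\in C]=\int_CH_C(1-H_C)\le\frac{|C|}4 .
\]
The scales in Propositions~\ref{prop:common} and~\ref{prop:guarantee} and Corollary~\ref{cor:uniform} have widths at most $2\Delta$, so the benefit is at most $\Delta/2\le e$. Under the joint policy of Section~\ref{sec:bench}, the benefit is zero if $D>\Delta$ and is $D/2\le e$ otherwise. All these policies, and full transparency, therefore remain available. Restricting the set of policies cannot raise $S$ or $J$, so the upper bounds also remain valid.
\end{proof}

\end{document}
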